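\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\NP}{\textup{NP}}
\newcommand{\ACZ}{\mathrm{AC}_0}
\newcommand{\assign}{\mathrel{\text{\textup{:--}}}}
\newcommand{\dep}{\Sigma}
\newcommand{\adom}[1]{\mathsf{dom}(#1)}
\newcommand{\esch}[1]{\mathsf{edb}(#1)}
\newcommand{\arity}[1]{\mathsf{ar}(#1)}
\newcommand{\support}[1]{\mathsf{support}(#1)}
\newcommand{\why}[3]{\mathsf{why}(#1,#2,#3)}
\newcommand{\WP}[1]{\mathsf{Why\text{-}Provenance}[#1]}
\newcommand{\DAT}{\mathsf{Dat}}
\newcommand{\LDAT}{\mathsf{LDat}}
\newcommand{\NRDAT}{\mathsf{NRDat}}
\newcommand{\XC}{\mathsf{X3C}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\bound}[1]{\bigskip\noindent\underline{\textbf{#1}}\par\nobreak\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
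\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{The Data Complexity of Why-Provenance for Datalog Queries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The why-provenance of an answer to a Datalog query consists of the sets of database facts that arise as the leaves of its proof trees. Calautti, Livshits, Pieris and Schneider showed that recognizing these sets is in \NP\ for every fixed Datalog query, and is \NP-hard for some fixed linear query. We give a short, self-contained proof of their theorem. For the upper bound, we guess an ordering of the candidate set, as Inaba did for a related problem on context-free grammars, and verify it by running the original program with two extra arguments per predicate. No proof tree has to be shortened or compressed. For the lower bound, we encode exact cover by 3-sets with a linear program of two rules. The same reduction gives \NP-hardness for non-recursive, minimal-depth and unambiguous proof trees.
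\end{abstract}

\section{Introduction}\label{sec:introduction}

Datalog is the basic rule language for recursive queries over relational databases~\cite{AHV95}. Each answer to a Datalog query is justified by one or more proof trees, whose inner nodes record rule applications and whose leaves are database facts. The set of facts at the leaves of such a tree is its \emph{support}. The supports of all the proof trees of an answer form its \emph{why-provenance}, a kind of explanation that goes back to Buneman, Khanna and Tan~\cite{BKT01}.

Calautti, Livshits, Pieris and Schneider~\cite{CLPS24} determined how hard it is to decide whether a given set of facts belongs to the why-provenance of a given answer. Their main theorem states that the problem is \NP-complete in data complexity, both for Datalog and for linear Datalog. Related work deals with enumerating explanations via SAT solvers~\cite{CLPS24sat}, with minimal explanations and multiplicities~\cite{CLPS24below}, with causality~\cite{TS26}, and with diverse sets of explanations~\cite{CMP26}.

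Membership in \NP\ needs an argument because every proof tree with the prescribed support may be exponentially large. The proof in~\cite{CLPS24} transforms such a tree three times, preserving its support throughout.\footnote{Theorem numbers and descriptions of proofs refer to the arXiv version of~\cite{CLPS24}.} It first reduces the depth. It then reduces the number of non-isomorphic subtrees, using a further lemma that makes all derivations of a fact agree. Finally, it folds the tree into a directed acyclic graph of polynomial size. Hardness comes from a program of eight rules that simulates the choice of a truth assignment for a 3CNF formula. This prompts the following question.

\medskip
\noindent\emph{\textbf{Main Research Question:} Can the data complexity of why-provenance be obtained directly from that of query evaluation, without restructuring proof trees?}

\runin{Our Contribution.} We answer this question positively, and simplify the lower bound as well. The result is a proof of the full theorem of~\cite{CLPS24} (Theorem~\ref{the:main} below).
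\begin{itemize}
\item For the upper bound, the certificate is the order in which the facts first appear at the leaves. Two extra arguments per predicate count the facts seen before and after each subtree. Checking the certificate is then one evaluation of a fixed Datalog program, and the correctness proof only adds or erases these two arguments.
\item For the lower bound, we reduce from exact cover by 3-sets using one base rule and one linear recursive rule. The reduction applies unchanged to the three refined classes of proof trees studied in~\cite{CLPS24}, for which two further reductions were used there.
\end{itemize}
The proof relies on two textbook facts: a fixed Datalog program can be evaluated in polynomial time, and exact cover by 3-sets is \NP-hard.

Several of the ideas have earlier sources. The closest is Inaba's work on \emph{pangrams}, that is, words containing every letter of the alphabet~\cite{Inaba15}. He showed that deciding whether a context-free grammar generates a pangram is in \NP, by guessing a permutation of the alphabet and parsing it with a grammar for the subsequences of the generated words. Our certificate is his. Indeed, the upper bound can also be deduced from his Theorem~3.6 by reading the grounded program as a grammar, a connection that we have not seen stated. The verification below is direct, and dispenses with grammars, normal forms and parsing. Its two extra arguments are the triple construction of Bar-Hillel, Perles and Shamir~\cite{BPS61}, written in the style of definite clause grammars~\cite{PW80} and applied to the usual automaton for containing a given subsequence (see, e.g.,~\cite{FKMMS24}). In the lower bound, fixing the number of steps so that a cover must be exact follows~\cite[Theorem~3.2]{Inaba15}. A separate pass that collects the unused facts appears in the Hamiltonian cycle reduction of~\cite{CLPS24}, and forcing all proof trees to have equal depth appears in their reduction for minimal-depth trees.

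\section{Preliminaries}\label{sec:preliminaries}

We work in the setting of~\cite{CLPS24}. There are disjoint infinite sets of constants and variables, and we assume that the non-negative integers are among the constants. We write $[n]$ for $\{1,\ldots,n\}$.

\runin{Relational Databases.} An \emph{atom} has the form $P(\bar t)$, where $P$ is a predicate of arity $\arity{P} \geq 0$ and $\bar t$ is a tuple of $\arity{P}$ constants or variables. An atom without variables is a \emph{fact}. A \emph{database} $D$ is a finite set of facts, and $\adom{D}$ is the set of its constants.

\runin{Datalog Programs.} A \emph{rule} has the form $\alpha_0 \assign \alpha_1,\ldots,\alpha_s$, where $s \geq 1$, the $\alpha_i$ are atoms without constants, and every variable of the \emph{head} $\alpha_0$ occurs in the \emph{body} $\alpha_1,\ldots,\alpha_s$. Substituting a constant for each variable gives an \emph{instance} of the rule. A \emph{program} $\dep$ is a finite set of rules. The predicates that occur in some head are \emph{intensional}. The other predicates of $\dep$ are \emph{extensional}, and form the set $\esch{\dep}$. A program is \emph{linear} if no body has more than one intensional atom. It is \emph{non-recursive} if the graph with an edge from each body predicate of a rule to its head predicate is acyclic.

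\begin{definition}[\textbf{Proof Tree}]\label{def:proof-tree}
Let $\dep$ be a program, $D$ a database over $\esch{\dep}$, and $\alpha$ a fact. A \emph{proof tree of $\alpha$ w.r.t.~$D$ and $\dep$} is a finite rooted tree in which each node $v$ carries a fact $\lambda(v)$, such that:
\begin{enumerate}
\item The root is labeled $\alpha$.
\item Every leaf is labeled with a fact of $D$.
\item The children of every inner node $v$ can be listed as $u_1,\ldots,u_s$ so that $\lambda(v) \assign \lambda(u_1),\ldots,\lambda(u_s)$ is an instance of a rule of $\dep$.
\end{enumerate}
\end{definition}

We fix one such listing at each inner node, so that children are ordered from left to right. The set of facts that have a proof tree w.r.t.~$D$ and $\dep$ is denoted $\dep(D)$.

For fixed $\dep$, the set $\dep(D)$ is computable in polynomial time~\cite{AHV95,DEGV01}. To recall why, start from $D$ and, in each round, add the heads of all rule instances whose body facts are already present. By induction, $d$ rounds produce exactly the facts with a proof tree of depth at most $d$. There are polynomially many facts and rule instances over $\adom{D}$, so each round takes polynomial time and the process stabilizes after polynomially many rounds.

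\runin{Datalog Queries.} A \emph{query} $Q = (\dep,R)$ consists of a program and one of its intensional predicates. Its \emph{answers} over $D$ are the tuples $\bar t$ with $R(\bar t) \in \dep(D)$. We write $\DAT$ for the class of all queries, and $\LDAT$ and $\NRDAT$ for those whose program is linear and non-recursive, respectively.

\section{Why-Provenance for Datalog Queries}\label{sec:why-provenance}

For a proof tree $T$, let $\support{T}$ be the set of labels of its leaves.

\begin{definition}[\textbf{Why-Provenance}]\label{def:why-provenance}
For a query $Q = (\dep,R)$, a database $D$ over $\esch{\dep}$, and a tuple $\bar t \in \adom{D}^{\arity{R}}$, let
\[
\why{\bar t}{D}{Q} = \{\support{T} \mid T \text{ is a proof tree of } R(\bar t) \text{ w.r.t. } D \text{ and } \dep\}.
\]
\end{definition}

Thus, a set of facts qualifies only if a single derivation uses all of them and no others.

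\begin{example}\label{exa:why}
As in~\cite{CLPS24}, we illustrate the notions with the query $Q = (\dep,A)$ whose rules are
\[
A(x) \assign S(x) \qquad\text{and}\qquad A(x) \assign A(y), A(z), L(y,z,x).
\]
Over $D = \{S(a),S(b),L(a,a,b)\}$, the fact $A(b)$ has two proof trees, with supports $\{S(b)\}$ and $\{S(a),L(a,a,b)\}$. Hence, $D$ suffices to derive $A(b)$, yet $D \notin \why{(b)}{D}{Q}$.
\end{example}

Each query $Q = (\dep,R)$ gives rise to a decision problem:

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM} : & $\WP{Q}$\\[1mm]
{\small INPUT} : & Databases $D' \subseteq D$ over $\esch{\dep}$, and $\bar t \in \adom{D}^{\arity{R}}$.\\[1mm]
{\small QUESTION} : & Is $D'$ a member of $\why{\bar t}{D}{Q}$?
\end{tabular}}
\end{center}

For a class $\mathsf{C}$ of queries, an upper bound on $\WP{\mathsf{C}}$ \emph{in data complexity} means that the bound holds for $\WP{Q}$ for every $Q \in \mathsf{C}$. A lower bound means that it holds for at least one $Q \in \mathsf{C}$.

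\section{Data Complexity of Why-Provenance}\label{sec:complexity}

Section~\ref{sec:recursive} contains the entire proof of the main theorem. Sections~\ref{sec:non-recursive} and~\ref{sec:refined} are brief complements on non-recursive queries and on restricted proof trees.

\subsection{Recursive Queries}\label{sec:recursive}

Our goal is the following result, which is Theorem~3 of~\cite{CLPS24}.

\begin{theorem}\label{the:main}
Both $\WP{\DAT}$ and $\WP{\LDAT}$ are \NP-complete in data complexity.
\end{theorem}

Since $\LDAT \subseteq \DAT$, there are two things to prove:
\begin{itemize}
\item $\WP{Q}$ is in \NP\ for every query $Q$.
\item $\WP{Q}$ is \NP-hard for some linear query $Q$.
\end{itemize}

\bound{Upper Bound}

\noindent We pass a counter along the leaves of a proof tree from left to right. Given an ordering $\beta_1,\ldots,\beta_n$ of $D'$, any leaf labeled with a fact of $D'$ may leave the counter unchanged, but only a leaf labeled $\beta_i$ may advance it from $i-1$ to $i$. To get from $0$ to $n$, the tree must therefore use all of $D'$.

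\runin{Adding a Counter.} For each predicate $P$, take a new predicate $P^+$ of arity $\arity{P}+2$. For an atom $\alpha = P(\bar t)$, write $\alpha[i,j]$ for $P^+(\bar t,i,j)$. Given a program $\dep$, let $\dep^+$ have, for each rule $\alpha_0 \assign \alpha_1,\ldots,\alpha_s$ of $\dep$, the rule
\begin{equation}\label{eq:rule}
\alpha_0[z_0,z_s]\ \assign\ \alpha_1[z_0,z_1],\ \alpha_2[z_1,z_2],\ \ldots,\ \alpha_s[z_{s-1},z_s],
\end{equation}
where $z_0,\ldots,z_s$ are distinct new variables. Given an ordering $\pi = (\beta_1,\ldots,\beta_n)$ of a database $D'$, let
\[
D_\pi\ =\ \{\beta[i,i] \mid \beta \in D',\ 0 \leq i \leq n\}\ \cup\ \{\beta_i[i-1,i] \mid i \in [n]\}.
\]

\begin{proposition}\label{pro:characterization}
Let $\dep$ be a program, $D' \subseteq D$ databases over $\esch{\dep}$ with $|D'| = n$, and $\alpha$ a fact. The following are equivalent:
\begin{enumerate}
\item Some proof tree of $\alpha$ w.r.t.~$D$ and $\dep$ has support $D'$.
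\item Some ordering $\pi$ of $D'$ satisfies $\alpha[0,n] \in \dep^+(D_\pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(1) \Rightarrow (2)$. Traverse the given tree depth-first from left to right, counting the distinct leaf labels seen so far. Let $\pi = (\beta_1,\ldots,\beta_n)$ list these labels in order of first appearance. Relabel each node $v$ with $\lambda(v)[i,j]$, where $i$ and $j$ are the counts just before and just after the traversal of the subtree at $v$.

The root receives $\alpha[0,n]$. The first leaf labeled $\beta_i$ receives $\beta_i[i-1,i]$, and a leaf that repeats an earlier label $\beta$ receives $\beta[i,i]$ for some $i$. So all leaf labels are in $D_\pi$. The subtrees below an inner node are traversed one after the other, so its children receive pairs $[i_0,i_1],\ldots,[i_{s-1},i_s]$ and the node itself receives $[i_0,i_s]$. This gives an instance of a rule of $\dep^+$. We have thus obtained a proof tree of $\alpha[0,n]$ w.r.t.~$D_\pi$ and $\dep^+$.

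$(2) \Rightarrow (1)$. Let $\pi = (\beta_1,\ldots,\beta_n)$, and take a proof tree of $\alpha[0,n]$ w.r.t.~$D_\pi$ and $\dep^+$. Replacing each label $\gamma[i,j]$ with $\gamma$ gives a proof tree $T$ of $\alpha$ w.r.t.~$D$ and $\dep$ with $\support{T} \subseteq D'$.

We claim that if a node had the label $\gamma[i,j]$, then $i$ and $j$ are integers with $0 \leq i \leq j \leq n$, and its subtree in $T$ has a leaf labeled $\beta_p$ whenever $i < p \leq j$. For a leaf, this is immediate from the definition of $D_\pi$. For an inner node, the children had pairs $[i_0,i_1],\ldots,[i_{s-1},i_s]$ with $i_0 = i$ and $i_s = j$. By induction, $0 \leq i_0 \leq \cdots \leq i_s \leq n$. Each $p$ with $i < p \leq j$ therefore satisfies $i_{q-1} < p \leq i_q$ for some $q \in [s]$, and $\beta_p$ labels a leaf in the subtree of the $q$-th child. This proves the claim. At the root, it says that $D' \subseteq \support{T}$.
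\end{proof}

\begin{example}
In Example~\ref{exa:why}, take $D' = \{S(a),L(a,a,b)\}$, ordered as written. Then $\dep^+$ derives $A(a)[0,1]$ from $S(a)[0,1]$, derives $A(a)[1,1]$ from $S(a)[1,1]$, and concludes with
\[
A(b)[0,2]\ \assign\ A(a)[0,1],\ A(a)[1,1],\ L(a,a,b)[1,2].
\]
\end{example}

\runin{The Algorithm.} Fix a query $Q = (\dep,R)$. On input $D$, $D'$ and $\bar t$, with $n = |D'|$, guess an ordering $\pi$ of $D'$ and accept iff $R(\bar t)[0,n] \in \dep^+(D_\pi)$. This is correct by Proposition~\ref{pro:characterization}. The test takes polynomial time, since $\dep^+$ is fixed and $D_\pi$ has $n^2+2n$ facts. Hence, $\WP{Q}$ is in \NP.

\bound{Lower Bound}

\noindent We reduce from \emph{exact cover by 3-sets} ($\XC$). An instance $I$ consists of a set $X$ of $3k$ elements and three-element subsets $C_1,\ldots,C_m$ of $X$, where $k,m \geq 1$. The question is whether $I$ has an \emph{exact cover}, that is, $k$ of these subsets whose union is $X$. Such subsets are automatically pairwise disjoint. The problem is \NP-complete~\cite{Karp72}, \cite[Problem~SP2]{GJ79}.

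\runin{The Linear Datalog Query.} Let $Q = (\dep,R)$, where $\dep$ is the linear program
\begin{align*}
\sigma_1 :\quad R(u) &\ \assign\ \mathrm{First}(u),\\
\sigma_2 :\quad R(v) &\ \assign\ R(u),\ \mathrm{Next}(u,v,w),\ \mathrm{Set}(x,y,z),\ E(w,x),\ E(w,y),\ E(w,z).
\end{align*}
An application of $\sigma_2$ takes one step along a path, picks a set, and marks its three elements in the current phase $w$. There will be two phases. The first has $k$ steps and must cover $X$. The second has $m$ steps and allows every set to enter the support.

\runin{From $\XC$ to $\WP{Q}$.} Given $I$, write $C_j = \{a_j,b_j,c_j\}$ and let $\ell = k+m$. Put $r_i = 1$ for $1 \leq i \leq k$, and $r_i = 2$ for $k < i \leq \ell$. The following database can be built in polynomial time:
\begin{align*}
D_I\ =\ {} & \{\mathrm{First}(0)\}\ \cup\ \{\mathrm{Next}(i-1,i,r_i) \mid i \in [\ell]\}\\
& \cup\ \{\mathrm{Set}(a_j,b_j,c_j) \mid j \in [m]\}\ \cup\ \{E(r,a) \mid r \in \{1,2\},\ a \in X\}.
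\end{align*}

\begin{lemma}\label{lem:reduction}
$I$ has an exact cover iff $D_I \in \why{(\ell)}{D_I}{Q}$.
\end{lemma}

\begin{proof}
The fact $R(0)$ can be derived only by $\sigma_1$. For $i \in [\ell]$, the fact $R(i)$ can be derived only by $\sigma_2$, from $R(i-1)$, $\mathrm{Next}(i-1,i,r_i)$, a freely chosen fact $\mathrm{Set}(a,b,c)$ of $D_I$, and $E(r_i,a)$, $E(r_i,b)$, $E(r_i,c)$. The proof trees of $R(\ell)$ thus correspond to the sequences $S_1,\ldots,S_\ell$ of members of $\{C_1,\ldots,C_m\}$, with repetitions allowed. The support of such a tree contains all the $\mathrm{First}$ and $\mathrm{Next}$ facts. It equals $D_I$ exactly when every $C_j$ occurs in the sequence and
\[
S_1 \cup \cdots \cup S_k\ =\ X\ =\ S_{k+1} \cup \cdots \cup S_\ell.
\]
If these conditions hold, then $S_1,\ldots,S_k$ is an exact cover. Conversely, an exact cover followed by $C_1,\ldots,C_m$ is a sequence that satisfies them.
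\end{proof}

Hence, $\WP{Q}$ is \NP-hard for the linear query $Q$, and Theorem~\ref{the:main} is proved.

\subsection{Non-Recursive Queries}\label{sec:non-recursive}

For completeness, we include the companion result without recursion, Theorem~9 of~\cite{CLPS24}. The proof is a condensed form of the first-order rewriting given there.

\begin{theorem}\label{the:non-recursive}
For every $Q \in \NRDAT$, the problem $\WP{Q}$ is in $\ACZ$.
\end{theorem}

\begin{proof}
Let $Q = (\dep,R)$, where $\dep$ has $p$ predicates and at most $b$ atoms per body. No predicate repeats along a branch of a proof tree, so every support has at most $b^p$ facts. For $D' \subseteq D$, whether $D' \in \why{\bar t}{D}{Q}$ depends only on the pair $(D',\bar t)$, and is invariant under injective renaming of constants. The positive pairs therefore fall into finitely many isomorphism classes.

Take a representative $(D_0,\bar t_0)$ of one class. The constants of $\bar t_0$ occur in $D_0$, because head variables occur in rule bodies. Introduce a variable $y_c$ for each $c \in \adom{D_0}$, and write $y_{\bar c}$ for the tuple of variables corresponding to a tuple $\bar c$. Then $(D',\bar t)$ is in this class iff $D'$ satisfies the following formula with $\bar x = \bar t$:
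\[
\exists \bar y\, \Bigl( \bar x = y_{\bar t_0}\ \wedge \bigwedge_{c \neq d} y_c \neq y_d\ \wedge \bigwedge_{P \in \esch{\dep}} \forall \bar u\, \bigl( P(\bar u) \leftrightarrow \bigvee_{P(\bar c) \in D_0} \bar u = y_{\bar c} \bigr) \Bigr).
\]
The disjunction over all classes is a fixed first-order formula, and evaluating a fixed first-order formula is in $\ACZ$~\cite[Chapter~17]{AHV95}.
\end{proof}

\subsection{Refined Proof Trees}\label{sec:refined}

Three restrictions on proof trees are considered in~\cite{CLPS24}, the first two following~\cite{BBPT22}. A proof tree is \emph{non-recursive} if no label repeats along a branch. It is \emph{minimal-depth} if no proof tree of the same fact, w.r.t.~the same database and program, has smaller depth. It is \emph{unambiguous} if nodes with equal labels have isomorphic labeled subtrees. Admitting only trees of one kind in Definition~\ref{def:why-provenance} gives a variant of $\WP{Q}$.

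\begin{corollary}\label{cor:refined}
For the two-rule linear query of Section~\ref{sec:recursive}, all three variants are \NP-hard.
\end{corollary}

\begin{proof}
Every proof tree of $R(\ell)$ w.r.t.~$D_I$ and $\dep$ has depth $\ell+1$. Its inner nodes have the distinct labels $R(\ell),\ldots,R(0)$, and its leaves have extensional labels. So every such tree is minimal-depth, non-recursive and unambiguous, and Lemma~\ref{lem:reduction} holds for each variant.
\end{proof}

The matching upper bounds for these variants are established in~\cite{CLPS24}. They are not part of Theorem~\ref{the:main}, and we do not reprove them.

\section{Conclusions}\label{sec:conclusions}

For a fixed Datalog query, membership in the why-provenance can be certified by an ordering of the candidate facts and checked by ordinary query evaluation. It is already \NP-hard for a linear program of two rules. Since $\dep^+$ is an ordinary Datalog program, any Datalog engine can check the certificate. Whether searching over orderings is also a useful way to compute explanations in practice is a question that we leave open.

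\end{document}
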